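\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Random-frequency signatures and logarithmic dimension reduction in reservoir computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomly generated state-affine system is constructed that approximates all bounded analytic fading memory filters, by changing only a linear readout, in a nearly optimal state dimension $k$. Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann obtained such a reservoir by projecting a discrete-time signature of dimension $N=(p+1)^{l+1}$, where $p$ is the Volterra degree and $l$ the number of lags. Their projection error is of order $N\sqrt{\log N/k}$ times the norm of a readout. For summable inputs we replace it by $\sqrt{\log l/k}$, with a constant that depends only on the bound of the filter and on the supremum and $\ell^1$ norms of the input. The dimension needed is thus at most doubly logarithmic in $N$, uniformly in the degree. For fixed degree and arbitrary bounded inputs, dimension $O(l^p)$ suffices. Lower bounds valid for every reservoir with linear readouts show that both orders, $\log l$ and $l^p$, are optimal. For inputs of mass $s$ per window, dimension $s^{p+1}\log l$ suffices up to powers of $\log s$, and for long memories it is necessary among reservoirs of degree $p$.
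\end{abstract}

\begin{IEEEkeywords}
Reservoir computing, state-affine system, discrete-time signature, Volterra series, strong universality, random features, dimension reduction, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} output of a nonlinear input/output system may depend on a long stretch of past inputs and on all their products. A Volterra series describes this dependence with one coefficient for each product \cite{BC}. The number of coefficients grows so quickly with the memory and the degree that more economical models are needed.

{\it Reservoir computing} \cite{Maass,Jaeger} proposes to draw a state equation at random and to fit only a linear readout of its state. The same state must then serve every target, a property called {\it strong universality} in \cite{CGGOT}. This paper asks how large that state has to be.

The universality of {\it state-affine systems (SAS)} with linear readouts was proved in \cite{GO}. Cuchiero, Gonon, Grigoryeva, Ortega, and Teichmann \cite{CGGOT} gave a randomized version. They realize the Volterra series with $l$ lags and degree $p$ by a signature system of dimension $N=(p+1)^{l+1}$, and project it to dimension $k$ with the Johnson--Lindenstrauss Lemma. The projection exists as soon as $k$ is of order $\log N$. However, the resulting error term in their main result \cite[Theorem III.8]{CGGOT} is smaller than the norm of the signature readout only if $k\geq 8N^2\log N$. That bound therefore does not establish a logarithmic reduction at a prescribed accuracy.

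Related work gives mean-square bounds for random echo state networks \cite{GGO1,GGO2}, an infinite-dimensional Volterra reservoir \cite{GGO3}, and expressivity results for random selective state-space models \cite{Cirone}. To our knowledge, none of these gives a state dimension sublinear in the number of lags. Such dimensions are known for {\it storing} sparse inputs in linear networks \cite{GS,CYR}, with recovery by nonlinear optimization. In a static setting, Garg, Kleinberg, and Peng \cite{GKP} show that linear encoding and linear decoding of $s$-sparse vectors of length $l$ take dimension $s^2\log l$, up to a factor $\log s$. Linear decoding of conjunctions of sparse Boolean features from feedforward networks is studied in \cite{Hanni}.

We prove a logarithmic reduction for nonlinear filters with linear readouts, uniformly in time and simultaneously for all targets. The reservoir has the same algebraic form as the one in \cite{CGGOT}, but a different law. It consists of chains of damped rotations with independent uniform frequencies, and each chain computes one Fourier sample of one level of the discrete-time signature. Finding a readout becomes a quadrature problem on a torus. We show that analyticity places the integrand in $L^b$ for some $b>2$, and that one random set of nodes then works for all integrands.

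The table gives the orders of the dimensions that are sufficient (Theorem \ref{main} and Corollary \ref{cor}) and necessary (Theorem \ref{lower}) for a small reduction error $\varepsilon$, at fixed confidence and for large $l$. The {\it mass} of an input is the largest $\ell^1$ norm of $l+1$ consecutive entries. In every row, the bound in \cite{CGGOT} requires a dimension exponential in $l$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Inputs & Degree & Sufficient & Necessary\\
\hline
fixed mass, amplitude $r<1$ & unrestricted & $\varepsilon^{-2}\log l$ & $\varepsilon^{-2}\log l/\log(1/\varepsilon)$\\
mass $s$ & fixed $p$ & $s^{p+1}\log^{2p}(3s)\,\varepsilon^{-2}\log l$ & $s^{p+1}\varepsilon^{-2}\log l/\log(s/\varepsilon)$\\
all bounded inputs & fixed $p$ & $l^p$ & $l^p$\\
\hline
\end{tabular}
\end{center}

The first and third lower bounds hold for arbitrary reservoirs. The second holds for those whose states are polynomials of degree at most $p$ in the input, as ours are. We also show that the Gaussian law of \cite{CGGOT} cannot attain the first row. In short, {\it a random state-affine reservoir is strongly universal in a dimension logarithmic in the memory when the inputs have bounded mass, and no reservoir has this property for all bounded inputs}.

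\section{Volterra series and random-frequency signatures}

We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$, $\Z_-=-\N_0$, and $\T=\R/2\pi\Z$. Tori carry their uniform probability measure and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line. Any dependence on parameters is shown by subscripts.

Inputs are scalar, as in the main theorem of \cite{CGGOT}, and are rescaled so that the bound called $M$ there equals one. For $l,s\in\N$ we set
\[
K:=[-1,1]^{\Z_-},\qquad \widetilde B:=\{\z\in K\mid \|\z\|_\infty<1,\ \|\z\|_1<\infty\},
\]
\[
K(s):=\Big\{\z\in K\ \Big|\ \sum_{n=0}^{l}|z_{t-n}|\leq s\ \text{ for all } t\in\Z_-\Big\}.
\]
Inputs in $K(s)$ need not be summable, and $K(l+1)=K$.

A causal and time-invariant filter $U:K\to(\R^m)^{\Z_-}$ has the form $U(\z)_t=H(\ldots,z_{t-1},z_t)$. It has the {\it fading memory property (FMP)} if $H$ is continuous for the product topology. Since $K$ is compact, the numbers
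\[
w_l^U:=\sup\{\|H(\z)-H(\z')\|\mid \z,\z'\in K,\ z_t=z'_t\text{ for }-l\leq t\leq 0\}
\]
then decrease to zero.

Let $\mathcal A_L$ be the class of FMP filters with $U(\mathbf 0)=\mathbf 0$ such that, for every $l$, the map $(u_0,\ldots,u_l)\mapsto H(\ldots,0,u_l,\ldots,u_0)$ extends holomorphically from $(-1,1)^{l+1}$ to the open unit polydisc, with norm at most $L$. For fixed $l$, let $P_j$ be the homogeneous part of degree $j$ of this map. The Cauchy estimates give
\begin{equation}\label{cauchy}
\|P_j(u)\|\leq L\|u\|_\infty^j,\qquad u\in\C^{l+1}.
\end{equation}
Hence the truncated Volterra series $U^{l,p}(\z)_t:=\sum_{j=1}^pP_j(z_t,\ldots,z_{t-l})$ satisfies, for $\|\z\|_\infty<1$,
\begin{equation}\label{trunc}
\|U(\z)_t-U^{l,p}(\z)_t\|\leq w_l^U+L\frac{\|\z\|_\infty^{p+1}}{1-\|\z\|_\infty}.
\end{equation}

\begin{remark}
Inequality \eqref{trunc} is the truncation bound of \cite[Theorem II.1]{CGGOT}. We have made explicit that $L$ must bound the complex extension: the filter $L\sin(Rz_t)$ violates \eqref{trunc} for large $R$. Our bounds on the reduction error use only \eqref{cauchy} for $j\leq p$. They therefore apply, with a suitable $L$, to every finite Volterra series without constant term.
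\end{remark}

A SAS of degree $p$ on $\R^k$ is a state equation
\begin{equation}\label{sas}
\x_t=\sum_{i=0}^p z_t^iA_i\x_{t-1}+B(1,z_t,\ldots,z_t^p)^\top .
\end{equation}
It has the {\it echo state property (ESP)} if each $\z\in K$ determines a unique bounded solution $\x_t(\z)$. For Gaussian matrices $A_i$ and $B$, \cite[Theorem III.8]{CGGOT} bounds the error of a linear readout on $\widetilde B$ by the right side of \eqref{trunc} plus a reduction error $I_{l,p}$. Its two versions of that error satisfy
\begin{equation}\label{old}
I_{l,p}\geq\|W_{\rm Sig}\|\,\epsilon N\quad\text{and}\quad I_{l,p}\geq\|W_{\rm Sig}\|\,\epsilon^{1/2}N^{3/4},\qquad\text{where } \epsilon\geq\sqrt{8\log N/k}.
\end{equation}
Here $N=(p+1)^{l+1}$, and $\|W_{\rm Sig}\|$ is the operator norm of the readout of the unreduced signature system. This is the term that we improve.

\subsection{The random-frequency state-affine system (RF-SAS)}

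We index monomials by the gaps between their lags. For $\nu\in\N_0^j$ put
\[
n_i:=\nu_i+\cdots+\nu_j,\qquad |\nu|:=n_1,\qquad \z_t^{[\nu]}:=z_{t-n_1}\cdots z_{t-n_j}.
\]
Every monomial of degree $j$ in $z_t,z_{t-1},\ldots$ occurs exactly once, and $|\nu|$ is its largest lag. The functions
\[
\chi_\nu(\theta):=\cos(\nu\cdot\theta)+\sin(\nu\cdot\theta),\qquad\theta\in\T^j,
\]
are orthonormal and bounded by $\sqrt2$.

\begin{proposition}\label{chain}
Let $0<\rho<1$, $j\in\N$, and $\theta\in\T^j$. The {\it chain of depth $j$}
\begin{equation}\label{chaineq}
\xi_t^{(i)}=\rho e^{\ii\theta_i}\xi_{t-1}^{(i)}+z_t\xi_t^{(i-1)},\qquad i=1,\ldots,j,\qquad \xi_t^{(0)}:=1,
\end{equation}
is a SAS of degree $j$ on $\C^j=\R^{2j}$ with the ESP and the FMP. Its solution satisfies
\begin{equation}\label{feature}
\operatorname{Re}\xi_t^{(j)}+\operatorname{Im}\xi_t^{(j)}=\sum_{\nu\in\N_0^j}\rho^{|\nu|}\chi_\nu(\theta)\,\z_t^{[\nu]}.
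\end{equation}
\end{proposition}

The {\it RF-SAS} with parameters $(k,p,\rho)$ consists, for each $j=1,\ldots,p$, of
\[
S_j:=\lfloor k/(4j^3)\rfloor
\]
chains of depth $j$, with all frequencies independent and uniform on $\T$. Its real dimension is $\sum_j2jS_j\leq\pi^2k/12$. After padding with zeros it is a system of the form \eqref{sas} on $\R^k$. Every realization has the ESP and the FMP, and one update takes $O(k)$ operations.

\begin{remark}
The series \eqref{feature} is a weighted version of the iterated sums in \cite{DET}; exponential and trigonometric weights appear in \cite{DK}. Cascades like \eqref{chaineq} and gap coordinates belong to the classical theory of regular Volterra kernels \cite{Rugh}. Linear recurrences with random phases are used in \cite{CYR,LRU}. Our contribution is the approximation theory of the resulting reservoir.
\end{remark}

\subsection{Transfer functions of analytic filters}

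Write $P_j(z_t,\ldots,z_{t-l})=\sum_{|\nu|\leq l}c_\nu\z_t^{[\nu]}$, with $\nu\in\N_0^j$ and $c_\nu\in\R^m$, and define
\begin{equation}\label{transfer}
g_j:=\sum_{|\nu|\leq l}\rho^{-|\nu|}c_\nu\chi_\nu .
\end{equation}
Integrating \eqref{feature} against $g_j$ returns $P_j(z_t,\ldots,z_{t-l})$ exactly. The next statement bounds $g_j$ independently of the number of monomials.

\begin{proposition}\label{Lb}
If \eqref{cauchy} holds, then
\[
\|g_j\|_{L^2}\leq L\rho^{-l}\qquad\text{and}\qquad\|g_j\|_{L^b}\leq\sqrt2\,j^jb^{j-1}L\rho^{-l},\quad 2\leq b<\infty .
\]
If $1/b=1/2-1/(4j^2)$, then $\|g_j\|_{L^b}\leq4L\rho^{-l}$.
\end{proposition}

\section{Logarithmic reduction of the state dimension}

We first show how integrals against all functions in an $L^b$ ball can be replaced by sums over the same random nodes. We then apply this to the RF-SAS and examine the optimality of the result.

\subsection{Simultaneous quadrature with random nodes}

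\begin{lemma}\label{quad}
Let $(\Omega,\mu)$ be a probability space, $S\in\N$, $\Lambda\geq1$, and $q,b\in(2,\infty)$ with $\gamma:=1/2-1/q-1/b>0$. Let $\psi_1,\psi_2,\ldots$ be real measurable functions with
\[
\|\psi_i\|_{L^q}\leq1,\qquad\sup_\Omega|\psi_i|^q\leq S/\Lambda,
\]
and let $\theta^1,\ldots,\theta^S$ be independent with law $\mu$. With probability at least $1-e^{-\Lambda}$ the following holds. For every $m$ and every $g\in L^b(\mu;\R^m)$ there are $\bv_1,\ldots,\bv_S\in\R^m$ such that $\sum_a\|\bv_a\|\leq12\|g\|_{L^b}$ and, for all $i\in\N$,
\begin{equation}\label{quadeq}
\Big\|\int g\psi_i\,d\mu-\sum_{a=1}^S\bv_a\psi_i(\theta^a)\Big\|\leq\frac C\gamma\sqrt{\frac{q\Lambda}S}\Big(1+\frac{\log i}\Lambda\Big)\|g\|_{L^b}.
\end{equation}
\end{lemma}

The proof uses Maurey's empirical method \cite{Pisier} at several scales, an idea from the analysis of subsampled Fourier matrices \cite{Bourgain,HR}, and a duality argument familiar from the theory of widths \cite{Kashin}. The condition $\gamma>0$ makes the sum over scales converge, so that no factor $\log S$ appears.

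\subsection{The RF-SAS approximation theorem}

The size of an input $\z\in K$ will be measured by the finite quantity
\[
\Psi(\z):=\sup_{t\in\Z_-}\sum_{j=1}^pj^5\sum_{\nu\in\N_0^j}\rho^{|\nu|/2}\,|\z_t^{[\nu]}| .
\]

\begin{theorem}\label{main}
Let $l,p,k\in\N$, $0<\delta<1$, $0<\rho\leq e^{-1/l}$, and
\[
\Delta:=\sqrt{\frac{\log(3l/\delta)}{k}} .
\]
Let $\x_t(\z)\in\R^k$ be the state of the RF-SAS with parameters $(k,p,\rho)$. In each case below, the following holds with probability at least $1-\delta$. For all $m$, $L$, and $U\in\mathcal A_L$, there is a linear map $W:\R^k\to\R^m$ such that
\[
\|U^{l,p}(\z)_t-W\x_t(\z)\|\leq I
\]
for all $t\in\Z_-$ and all the indicated inputs. If also $\|\z\|_\infty<1$, then
\begin{equation}\label{total}
\|U(\z)_t-W\x_t(\z)\|\leq w_l^U+L\frac{\|\z\|_\infty^{p+1}}{1-\|\z\|_\infty}+I .
\end{equation}
\begin{itemize}
\item[\bf(i)] For $\z\in K$, one can take $I=CL\rho^{-l}\Psi(\z)\Delta$. Moreover, for $\z\in\widetilde B$,
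\begin{equation}\label{psi}
\Psi(\z)\leq\frac C{(1-\|\z\|_\infty)^5}\exp\Big(\frac{2\|\z\|_1}{1-\|\z\|_\infty}\Big).
\end{equation}
\item[\bf(ii)] Given $s\in\N$, for $\z\in K(s)$ one can take $I=C_pL\rho^{-l}s^{(p+1)/2}\log^p(3s)\,\Delta$.
\item[\bf(iii)] Let $T\geq l$ be an integer and $D:=\binom{T+p}p$. If $k\geq128p^3D\log(pD/\delta)$, then for $\z\in K$ one can take
\[
I=2Lp^2D\rho^{T+1-l}(1-\rho)^{-p}.
\]
\item[\bf(iv)] If $k\geq4p^3\binom{l+p}p$, $\varepsilon>0$, and $\rho$ is small enough in terms of $l,p,k,\delta,\varepsilon$, then for $\z\in K$ one can take $I=L\varepsilon$.
\end{itemize}
\end{theorem}

The natural choice is $\rho=e^{-1/l}$, for which $\rho^{-l}=e$. The bound \eqref{psi} does not involve $p$, so the degree can be removed from the statement altogether.

\begin{corollary}\label{cor}
Take $p=k$. In each case below, with probability at least $1-\delta$, every $U\in\mathcal A_L$ has a linear readout $W$ with the stated error for all $t\in\Z_-$.
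\begin{itemize}
\item[\bf(i)] If $\rho=e^{-1/l}$, then for all $\z\in\widetilde B$,
\[
\|U(\z)_t-W\x_t(\z)\|\leq w_l^U+\frac{CL}{(1-\|\z\|_\infty)^5}\exp\Big(\frac{2\|\z\|_1}{1-\|\z\|_\infty}\Big)\sqrt{\frac{\log(3l/\delta)}k}.
\]
\item[\bf(ii)] If $s\in\N$, $0<r<1$, and $\rho=e^{-\kappa/l}$ with $\kappa:=2+4s/(1-r)$, then for all $\z\in K(s)$ with $\|\z\|_\infty\leq r$,
\[
\|U(\z)_t-W\x_t(\z)\|\leq w_l^U+CLe^{7s/(1-r)}\sqrt{\frac{\log(3l/\delta)}k}.
\]
\end{itemize}
\end{corollary}

\begin{remark}
In comparison with \eqref{old}, Theorem \ref{main}(i) removes the factor $N$ and the readout norm, and replaces $\log N$ by $\log l$. In exchange, it depends on the mass of the input, which Theorem \ref{lower} shows to be unavoidable. Parts (iii) and (iv) do not depend on the mass. Since $4p^3\binom{l+p}p\leq4p^3(p+1)^l\leq4N^2$, part (iv) makes the reduction error arbitrarily small on all of $K$, in a dimension at which the terms \eqref{old} still exceed $\|W_{\rm Sig}\|$.
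\end{remark}

\begin{remark}
The small $\rho$ in part (iv) leads to large readouts. This can be avoided at a logarithmic cost. With $\rho=e^{-1/l}$, $0<\varepsilon<1$, and $T=\lceil C_pl\log(3l/\varepsilon)\rceil$, part (iii) gives $I\leq L\varepsilon$ in dimension $C_pl^p\log^{p+1}(3l/(\varepsilon\delta))$. For this $\rho$, the proofs of (i) and (iii) produce weights whose norms add up to at most $CL$ over the chains of each depth.
\end{remark}

\begin{remark}
Suppose that $w_l^U=O(l^{-a})$ for some $a>0$. Choosing $l=\lceil k^{1/(2a)}\rceil$ in Corollary \ref{cor}(i) gives total error $O(\sqrt{\log k/k})$ on every set $\{\|\z\|_1\leq s,\ \|\z\|_\infty\leq r\}$ with $r<1$. The exponent of this rate does not deteriorate as $a$ decreases.
\end{remark}

\subsection{Lower bounds on the state dimension}

We now regard a reservoir as an arbitrary map $X:K\to\R^k$ that assigns to each input the state at time zero. Let $\mathcal M_{l,p}$ be the set of filters $z_{t-n_1}\cdots z_{t-n_p}$ with $l\geq n_1>\cdots>n_p\geq0$. They belong to $\mathcal A_1$ and satisfy $U=U^{l,p}$ and $w_l^U=0$. We call $X$ {\it $(p,s,\varepsilon)$-accurate} if each $U\in\mathcal M_{l,p}$ has a linear readout $W$ with $|U(\z)_0-WX(\z)|\leq\varepsilon$ for all $\z\in K(s)$.

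\begin{theorem}\label{lower}
Let $0<\varepsilon\leq1/8$, let $p\leq s\leq l+1$, and let $X$ be $(p,s,\varepsilon)$-accurate.
\begin{itemize}
\item[\bf(i)] If $p=1$ and $l\geq\varepsilon^{-2}$, then $k\geq c\,\varepsilon^{-2}\log l/\log(1/\varepsilon)$.
\item[\bf(ii)] For every $p$, one has $k\geq\frac14(4p)^{-p}\min\{l^p,\ s^p\varepsilon^{-2}\}$.
\item[\bf(iii)] Suppose that, on inputs supported in $\{-l,\ldots,0\}$, the components of $X$ are polynomials of total degree at most $p$. If $l$ is large enough in terms of $p,s,\varepsilon$, then
\[
k\geq c_p\frac{s^{p+1}\log l}{\varepsilon^2\log(s/\varepsilon)}.
\]
\item[\bf(iv)] If $p=1$ and $X$ is the state of a SAS of any degree that has the ESP and whose matrix $A_0$ has spectral radius at most $1/2$, then $k>l/6$.
\end{itemize}
\end{theorem}

Part (i) is a direct application of a theorem of Alon \cite{Alon}. Part (ii) uses the orthogonality argument behind capacity bounds \cite{Dambre}. For $p=1$, part (iii) is due to \cite{GKP}, and we extend their argument to higher degrees with a hypergraph theorem of Erd\H{o}s \cite{Erdos}.

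\begin{remark}
By homogeneity, accuracy $r^p\varepsilon$ on $rK(s)$ implies the same lower bounds. Part (i) thus shows that Corollary \ref{cor} gives the optimal dimension up to a factor $\log(1/\varepsilon)$. Part (ii) with $s=l+1$ shows that the order $l^p$ in Theorem \ref{main}(iv) is optimal. With $p=\lfloor r^2s/8\rfloor$, small $\varepsilon$, and large $l$, it also shows that the constants in Corollary \ref{cor} must grow exponentially with the mass.
\end{remark}

\begin{remark}
Under the Gaussian law of \cite{CGGOT}, the entries of $A_0$ are independent and centered, with common variance at most $\delta^2/(4k)$. Its expected operator norm is at most $\delta$, so its spectral radius is at most $1/2$ with probability at least $1-2\delta$. By part (iv), a change of law is needed to reach dimension $O(\log l)$.
\end{remark}

\section{Conclusion}

We have replaced the reduction error in the main theorem of \cite{CGGOT} by bounds with the optimal dependence on the memory. The argument has three steps:
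\begin{itemize}
\item A chain of damped rotations computes a Fourier sample of one signature level, in a dimension independent of the number of lags.
\item The transfer functions of a bounded analytic filter are bounded in $L^b$ for exponents slightly above two, uniformly in the memory and the degree.
\item One random set of frequencies then provides a quadrature rule, and hence a linear readout, for all such filters.
\end{itemize}
Some gaps remain. For fixed mass, the upper and lower bounds differ by a factor $\log(1/\varepsilon)$. The exponent $p+1$ of the mass is proved necessary only for long memories and reservoirs of degree $p$; for arbitrary reservoirs we obtain the exponent $p$. The estimation of the readout from data has not been considered.

\appendix

\subsection{Proof of Proposition \ref{chain}}

Repeated substitution in \eqref{chaineq} gives
\[
\xi_t^{(i)}=z_t^i+\sum_{h=1}^iz_t^{i-h}\rho e^{\ii\theta_h}\xi_{t-1}^{(h)},
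\]
which has the form \eqref{sas}. Let $\tau:=(1-\rho)/2$. For $|z_t|\leq1$, this map is a contraction in the norm $\sum_i\tau^i|\xi^{(i)}|$, with constant at most $\rho/(1-\tau)<1$. There is therefore at most one bounded solution. One is given recursively by
\[
\xi_t^{(i)}=\sum_{n\geq0}\rho^ne^{\ii n\theta_i}z_{t-n}\xi_{t-n}^{(i-1)}.
\]
By induction, $\xi_t^{(j)}=\sum_{\nu}\rho^{|\nu|}e^{\ii\nu\cdot\theta}\z_t^{[\nu]}$, and likewise for the other components. These series converge uniformly on $K$, which proves the FMP and \eqref{feature}. $\blacksquare$

\subsection{Proof of Proposition \ref{Lb}}

Parseval's identity on $\T^{l+1}$ and \eqref{cauchy} give $\sum_\nu\|c_\nu\|^2\leq L^2$. This proves the $L^2$ bound.

Let $\check P_j$ be the symmetric $j$-linear map associated with $P_j$. Denote its coefficients by $a(n_1,\ldots,n_j)$, extended by zero outside $\{0,\ldots,l\}^j$. The polarization formula yields
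\[
\|\check P_j(u^1,\ldots,u^j)\|\leq\frac{j^j}{j!}L\prod_i\|u^i\|_\infty .
\]
The relations $n_i=\nu_i+\cdots+\nu_j$ define a bijection of $\Z^j$, and $\nu\cdot\theta=\sum_in_i(\theta_i-\theta_{i-1})$ with $\theta_0:=0$. Consequently,
\[
G(\theta):=\sum_{\nu\in\Z^j}\rho^{-n_1}a(n_1,\ldots,n_j)e^{\ii\nu\cdot\theta}
\]
is the value of $\check P_j$ at the vectors $u^1_n=\rho^{-n}e^{\ii n\theta_1}$ and $u^i_n=e^{\ii n(\theta_i-\theta_{i-1})}$, $i\geq2$. Hence $\|G\|_{L^\infty}\leq L\rho^{-l}j^j/j!$.

For $\nu\in\N_0^j$, the number of distinct rearrangements of $(n_1,\ldots,n_j)$ depends only on $F:=\{i<j\mid\nu_i=0\}$. Call it $m_F$, so that $m_F\leq j!$ and $c_\nu=m_Fa(n_1,\ldots,n_j)$. Since $\nu_j=n_j\geq0$ for every frequency of $G$,
\[
\sum_{\nu\in\N_0^j,\ |\nu|\leq l}\rho^{-|\nu|}c_\nu e^{\ii\nu\cdot\theta}=\sum_{F\subset\{1,\ldots,j-1\}}m_F\,\Pi_FG(\theta).
\]
Here $\Pi_F$ averages over $\theta_i$ for $i\in F$, and keeps the strictly positive frequencies in $\theta_i$ for the other $i<j$.

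Averaging is a contraction in $L^b$. The Riesz projection onto the nonnegative frequencies has norm $1/\sin(\pi/b)\leq b/2$ in $L^b(\T)$ \cite{HV}. Conjugation by $e^{\ii\theta}$ gives the same norm for strictly positive frequencies. The bound extends to $\C^m$-valued functions by taking inner products with a standard complex Gaussian vector and averaging the $b$-th powers. By Fubini's theorem, the last display has $L^b$ norm at most
\[
j!\,(1+b/2)^{j-1}\|G\|_{L^\infty}\leq j^jb^{j-1}L\rho^{-l}.
\]
The function $g_j$ is the sum of its real and imaginary parts, which proves the second bound.

Finally, let $\eta:=j^{-2}$. If $1/b=(1-\eta)/2+\eta/4$, H\"older's inequality gives
\[
\|g_j\|_{L^b}\leq\|g_j\|_{L^2}^{1-\eta}\|g_j\|_{L^4}^\eta\leq(4j)^{1/j}L\rho^{-l}\leq4L\rho^{-l}.\qquad\blacksquare
\]

\subsection{Proof of Lemma \ref{quad}}

Let $\mu_S$ be the empirical measure of the nodes and $b'$ the exponent conjugate to $b$. For $i,J\in\N$ define
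\[
\alpha_i:=1+\frac{\log i}\Lambda,\quad\omega:=9\sqrt{\frac{q\Lambda}S},\quad\frac1\beta:=\frac12+\frac1q,\quad\eta_J:=\frac{J\Lambda}S,\quad\tau_J:=\omega\,\eta_J^{-1/\beta}.
\]
Note that $1<b'<\beta<2$ and $1/b'-1/\beta=\gamma$.

\medskip
\noindent{\bf Step 1: the event.} A sum $V$ of independent $[0,1]$-valued variables satisfies $\E e^V\leq e^{2\E V}$ and $\E e^{-V}\leq e^{-\E V/2}$. Thus, for $u>0$,
\begin{equation}\label{chernoff}
\mathbb P(V>2\E V+u)\leq e^{-u},\qquad\mathbb P(\E V>2V+2u)\leq e^{-u}.
\end{equation}
Apply the first inequality with $V=\Lambda\int|\psi_i|^qd\mu_S$ and $u=\Lambda+\log(4i^2)$. Outside an event of probability at most $e^{-\Lambda}/2$,
\begin{equation}\label{emp}
\int|\psi_i|^qd\mu_S\leq5\alpha_i\qquad\text{for all }i.
\end{equation}

Assign the cost $\log2$ to the symbol $0$, and the cost $\log(8i^2)$ to each of the symbols $\pm\psi_i$. The sum of $e^{-\rm cost}$ over all symbols is less than one. There are therefore at most $e^{15J\Lambda}$ tuples of $J$ symbols with total cost at most $15J\Lambda$. Let $\mathcal F_J$ be the set of their averages, which does not depend on the nodes. Apply the second inequality in \eqref{chernoff} with $V=S\mu_S(|h|>2\tau_J)$ and $u=17J\Lambda$. Outside an event of probability at most $\sum_Je^{-2J\Lambda}\leq e^{-\Lambda}/2$,
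\begin{equation}\label{level}
\mu(|h|>2\tau_J)\leq2\mu_S(|h|>2\tau_J)+34\eta_J\qquad\text{for all }J\text{ and }h\in\mathcal F_J.
\end{equation}
From now on we fix nodes that satisfy \eqref{emp} and \eqref{level}.

\medskip
\noindent{\bf Step 2: a one-sided sampling inequality.} Let $f=\sum_i\lambda_i\psi_i$ be a finite real combination with $\sum_i\alpha_i|\lambda_i|\leq1$. Let $Y$ be the random symbol that equals $\operatorname{sign}(\lambda_i)\psi_i$ with probability $|\lambda_i|$, and $0$ otherwise. Its mean is $f$, and its expected cost is at most $\log8+2\Lambda\leq5\Lambda$. The average $h$ of $J$ independent copies of $Y$ thus belongs to $\mathcal F_J$ with probability at least $2/3$.

At every point of $\Omega$, symmetrization, Khintchine's inequality with constant $\sqrt q$, and Jensen's inequality give $\E|f-h|^q\leq(2\sqrt{q/J})^q\,\E|Y|^q$. By \eqref{emp},
\[
\E\int|f-h|^q\,d(\mu+\mu_S)\leq6\big(2\sqrt{q/J}\big)^q.
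\]
Markov's inequality now provides $h\in\mathcal F_J$ with
\[
\int|f-h|^q\,d(\mu+\mu_S)\leq18\big(2\sqrt{q/J}\big)^q\leq\big(9\sqrt{q/J}\big)^q=\tau_J^q\eta_J .
\]
In particular, $(\mu+\mu_S)(|f-h|>\tau_J)\leq\eta_J$. Together with \eqref{level}, this yields
\[
\mu(|f|>3\tau_J)\leq2\mu_S(|f|>\tau_J)+36(\omega/\tau_J)^\beta .
\]
The numbers $\tau_J$ decrease to zero, $\tau_{J+1}\geq\tau_J/2$, and $\tau_1\geq(S/\Lambda)^{1/q}\geq\sup|f|$. It follows that, for every $\tau>0$,
\[
\mu(|f|>3\tau)\leq2\mu_S(|f|>\tau/2)+144(\omega/\tau)^\beta .
\]
Integrate against $b'\tau^{b'-1}d\tau$, using the trivial bound one for $\tau\leq\omega$. Since $b'/(\beta-b')=1/(\beta\gamma)\leq1/\gamma$,
\[
\|f/3\|_{L^{b'}(\mu)}^{b'}\leq2\|2f\|_{L^{b'}(\mu_S)}^{b'}+(1+144/\gamma)\,\omega^{b'}.
\]
Taking roots and using homogeneity, we obtain for every finite combination
\begin{equation}\label{onesided}
\|f\|_{L^{b'}(\mu)}\leq12\|f\|_{L^{b'}(\mu_S)}+\frac{435\,\omega}\gamma\sum_i\alpha_i|\lambda_i| .
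\end{equation}

This inequality also holds for $\lambda_i\in\R^m$, with Euclidean norms. To see this, apply it to the coefficients $\langle\lambda_i,\zeta\rangle$, where $\zeta$ is a standard Gaussian vector, and take $L^{b'}$ norms in $\zeta$. By Fubini's theorem and Minkowski's inequality, every term acquires the same factor $(\E|\zeta_1|^{b'})^{1/b'}$, which cancels.

\medskip
\noindent{\bf Step 3: duality.} Consider pairs $(y,\lambda)$, where $y\in(\R^m)^S$ and $\lambda$ is a finitely supported sequence in $\R^m$, with the norm
\[
12\Big(\frac1S\sum_a\|y_a\|^{b'}\Big)^{1/b'}+\frac{435\,\omega}\gamma\sum_i\alpha_i\|\lambda_i\| .
\]
Write $f_\lambda=\sum_i\lambda_i\psi_i$. On the subspace where $y_a=f_\lambda(\theta^a)$ for all $a$, the functional $\int\langle g,f_\lambda\rangle d\mu$ has norm at most $\|g\|_{L^b}$, by H\"older's inequality and \eqref{onesided}. The Hahn--Banach theorem extends it, with the same bound, to a functional
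\[
(y,\lambda)\longmapsto\sum_a\langle\bv_a,y_a\rangle+\sum_i\langle\mathbf e_i,\lambda_i\rangle .
\]
Testing on unit vectors gives $\sum_a\|\bv_a\|\leq12\|g\|_{L^b}$ and $\|\mathbf e_i\|\leq435\,\omega\gamma^{-1}\alpha_i\|g\|_{L^b}$. Agreement on the subspace means that $\int g\psi_i\,d\mu=\sum_a\bv_a\psi_i(\theta^a)+\mathbf e_i$, which is \eqref{quadeq}. $\blacksquare$

\subsection{Proof of Theorem \ref{main}}

By \eqref{trunc}, it suffices to bound the reduction error. We treat each degree $j\leq p$ separately. Let $S=S_j$, and let $\theta^1,\ldots,\theta^S\in\T^j$ be the frequencies of the chains of depth $j$. The readout multiplies the quantity \eqref{feature} of the $a$-th chain by a vector $\bv_a\in\R^m$, and adds the results over $a$ and $j$. With
\[
\mathcal E(\phi):=\int_{\T^j}g_j\phi-\sum_{a=1}^S\bv_a\phi(\theta^a),
\]
the error in degree $j$ is the absolutely convergent series
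\begin{equation}\label{err}
R_j(\z)_t:=\sum_{\nu\in\N_0^j}\rho^{|\nu|}\,\z_t^{[\nu]}\,\mathcal E(\chi_\nu).
\end{equation}
We shall use that $S\geq k/(8j^3)$ whenever $S\geq1$.

\medskip
\noindent{\bf (i)} Set $\Lambda:=j\log(3l/\delta)$, $q:=8j^2$, and $1/b:=1/2-1/(4j^2)$, so that $\gamma=1/(8j^2)$.

Suppose first that $S\geq\Lambda$. List the functions $\chi_\nu/\sqrt2$ in order of nondecreasing $|\nu|$. They satisfy the hypotheses of Lemma \ref{quad}. The position $i$ of $\nu$ is at most $(|\nu|+1)^j$. Since $\log(|\nu|+1)\leq\log l+|\nu|/l$,
\[
1+\frac{\log i}\Lambda\leq2+\frac{|\nu|}l\leq2e^{|\nu|/(2l)}\leq2\rho^{-|\nu|/2}.
\]
Moreover, $\sqrt{\Lambda/S}\leq\sqrt8j^2\Delta$. Lemma \ref{quad} and Proposition \ref{Lb} give weights with $\sum_a\|\bv_a\|\leq48L\rho^{-l}$ and
\begin{equation}\label{coef}
\|\mathcal E(\chi_\nu)\|\leq Cj^5L\rho^{-l}\Delta\,\rho^{-|\nu|/2}\qquad\text{for all }\nu.
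\end{equation}

If $S<\Lambda$, then $k/(4j^3)<2\Lambda$, that is, $8j^4\Delta^2>1$. Zero weights then satisfy \eqref{coef}, because $\|\mathcal E(\chi_\nu)\|\leq\|g_j\|_{L^2}\leq L\rho^{-l}$.

The exceptional events do not depend on $U$, and their probabilities add up to at most $\sum_j(\delta/3l)^j\leq\delta$. Substituting \eqref{coef} in \eqref{err} and summing over $j$ gives the stated value of $I$.

To prove \eqref{psi}, let $\|\z\|_\infty\leq r<1$ and $y:=2/(1+r)$. Then $yr<1$ and $\log y\geq(1-r)/2$, so $j^5\leq C(1-r)^{-5}y^j$. Every monomial occurs once among the $\z_t^{[\nu]}$, and therefore
\begin{equation}\label{product}
\sum_{j\geq1}y^j\sum_{\nu\in\N_0^j}|\z_t^{[\nu]}|\leq\prod_{n\geq0}\frac1{1-y|z_{t-n}|}\leq\exp\Big(\frac{y\|\z\|_1}{1-yr}\Big)=\exp\Big(\frac{2\|\z\|_1}{1-r}\Big).
\end{equation}

\medskip
\noindent{\bf (ii)} Set $\Lambda:=js\log(3l/\delta)$, $\lambda:=\log(3s)$, $1/q:=1/2-1/(4\lambda)$, and $b:=8\lambda$. Then $2<q\leq4$ and $\gamma=1/(8\lambda)$.

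If $S<s^j\Lambda$, then $8j^4s^{j+1}\Delta^2>1$. Zero weights give $\|R_j(\z)_t\|\leq L$ by \eqref{cauchy}, which is enough. Assume from now on that $S\geq s^j\Lambda$.

For finitely supported real sequences $y^1,\ldots,y^j$ indexed by $\N_0$, define
\[
\phi[y^1,\ldots,y^j]:=\sum_{\nu\in\N_0^j}y^1_{n_1}\cdots y^j_{n_j}\,\chi_\nu .
\]
Let $\mathcal Y$ be the set of $\{-1,0,1\}$-valued sequences with at most $s$ nonzero entries. For arguments in $\mathcal Y$ we have $\|\phi\|_{L^2}^2\leq s^j$ and $\sup|\phi|\leq\sqrt2s^j$. Hence
\[
\|\phi\|_{L^q}\leq Q:=\sqrt2\,s^{j(1-1/q)}\leq\sqrt2\,e^{j/4}s^{j/2},\qquad\sup|\phi/Q|^q\leq s^j\leq S/\Lambda .
\]
Lemma \ref{quad} thus applies to the functions $\phi/Q$. We list them by the largest index in the supports of their arguments, starting with the zero tuple. For $h\in\N_0$, at most $(3l(h+1))^{sj}$ tuples are supported in $[0,(h+1)l)$. Their positions satisfy $1+(\log i)/\Lambda\leq2+h$. For these tuples, the lemma and Proposition \ref{Lb} give
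\begin{equation}\label{multi}
\|\mathcal E(\phi[y^1,\ldots,y^j])\|\leq(2+h)E_j,\qquad E_j:=C_jL\rho^{-l}\lambda^js^{(j+1)/2}\Delta .
\end{equation}

Since $s$ is an integer, the extreme points of the set of sequences supported in $[0,(h+1)l)$ with $\|y\|_\infty\leq1$ and $\|y\|_1\leq s$ belong to $\mathcal Y$. By multilinearity, \eqref{multi} holds for all arguments in that set. Given $\z\in K(s)$ and $t\in\Z_-$, put
\[
u^h_n:=\rho^nz_{t-n}\mathbf 1_{\{hl\leq n<(h+1)l\}},\qquad\bar u^h_n:=z_{t-n}\mathbf 1_{\{n<(h+1)l\}}.
\]
Both $e^hu^h$ and $\bar u^h/(h+1)$ lie in that set. Grouping the terms of \eqref{err} according to $h=\lfloor|\nu|/l\rfloor$, we obtain
\[
\|R_j(\z)_t\|\leq\sum_{h\geq0}\|\mathcal E(\phi[u^h,\bar u^h,\ldots,\bar u^h])\|\leq E_j\sum_{h\geq0}e^{-h}(h+1)^{j-1}(2+h)\leq C_jE_j .
\]
Summing over $j\leq p$ proves the claim. The exceptional probabilities add up to at most $\delta$, as in (i).

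\medskip
\noindent{\bf (iii)} We use the stability of random least squares, as in \cite{CDL}. The vector $\chi(\theta):=(\chi_\nu(\theta))_{|\nu|\leq T}$ has dimension $D_j:=\binom{T+j}j\leq D$ and squared norm at most $2D_j$. The matrix
\[
\Gamma_j:=\frac1S\sum_a\chi(\theta^a)\chi(\theta^a)^\top
\]
has the identity as its mean.

The matrix Chernoff inequality \cite{Tropp} states that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose mean has least eigenvalue $\mu_0$, has least eigenvalue at most $\mu_0/2$ with probability at most $de^{-\mu_0/(8R)}$. Our hypothesis gives $S\geq16D\log(pD/\delta)$. Hence the least eigenvalue of $\Gamma_j$ exceeds $1/2$, except with probability at most $D_je^{-S/(16D_j)}\leq\delta/p$.

Let $G$ be the $m\times D_j$ matrix with columns $\int g_j\chi_\nu$, and set $\bv_a:=S^{-1}G\,\Gamma_j^{-1}\chi(\theta^a)$. Then $\sum_a\bv_a\chi(\theta^a)^\top=G$, so $\mathcal E(\chi_\nu)=0$ for $|\nu|\leq T$. Also,
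\[
\Big(\sum_a\|\bv_a\|\Big)^2\leq S\sum_a\|\bv_a\|^2=\operatorname{tr}(G\,\Gamma_j^{-1}G^\top)\leq2L^2\rho^{-2l}.
\]
For $|\nu|>T$ we have $\int g_j\chi_\nu=0$, and so $\|\mathcal E(\chi_\nu)\|\leq2L\rho^{-l}$. Every such $\nu$ is a sum $\nu'+\nu''$ in $\N_0^j$ with $|\nu'|=T+1$. Therefore
\[
\sum_{|\nu|>T}\rho^{|\nu|}\leq\binom{T+j}{j-1}\frac{\rho^{T+1}}{(1-\rho)^j}\leq pD\frac{\rho^{T+1}}{(1-\rho)^p}.
\]
The claim follows from \eqref{err} after summing over $j$.

\medskip
\noindent{\bf (iv)} Take $T=l$ in the previous argument, so that $S_j\geq D_j$ for all $j\leq p$. The $\chi_\nu$ are linearly independent. Hence the determinant of $(\chi(\theta^1),\ldots,\chi(\theta^{D_j}))$ is a nonzero trigonometric polynomial, and it is almost surely different from zero. There is thus $\lambda_*>0$, depending only on $l,p,k,\delta$, such that all the $\Gamma_j$ have least eigenvalue at least $\lambda_*$ with probability at least $1-\delta$. The computation in (iii) then gives
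\[
I=\sqrt{2/\lambda_*}\,Lp^2D\,\rho(1-\rho)^{-p},
\]
which is at most $L\varepsilon$ for small $\rho$. $\blacksquare$

\subsection{Proof of Corollary \ref{cor}}

For $0\leq r<1$ we have $kr^k\leq(1-r)^{-1}$. When $p=k$ and $\|\z\|_\infty\leq r$, the middle term in \eqref{total} is therefore at most $L(1-r)^{-2}\Delta$. It can be absorbed in both statements. Part (i) now follows from Theorem \ref{main}(i).

For part (ii), split the sum that defines $\Psi$ according to $h=\lfloor|\nu|/l\rfloor$. In the $h$-th group, $\rho^{|\nu|/2}\leq e^{-\kappa h/2}$, and the input entries involved have $\ell^1$ norm at most $(h+1)s$. Applying \eqref{product} to those entries gives
\[
\Psi(\z)\leq\frac C{(1-r)^5}\sum_{h\geq0}e^{-\kappa h/2}e^{2(h+1)s/(1-r)}=\frac{Ce^{2s/(1-r)}}{(1-r)^5}\sum_{h\geq0}e^{-h}.
\]
We conclude using $\rho^{-l}=e^{2+4s/(1-r)}$ and $(1-r)^{-5}\leq Ce^{s/(1-r)}$. $\blacksquare$

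\subsection{Proof of Theorem \ref{lower}}

We use two known results.
\begin{itemize}
\item (Alon \cite{Alon}.) If $n^{-1/2}\leq\tau<1/4$, a real $n\times n$ matrix with diagonal entries at least $1/2$ and other entries of modulus at most $\tau$ has rank at least $c\,\tau^{-2}\log n/\log(1/\tau)$.
\item (Erd\H{o}s \cite{Erdos}.) A subset of $\{1,\ldots,n\}^p$ that contains no box $Q_1\times\cdots\times Q_p$ with all $|Q_i|=\sigma$ has at most $C_{p,\sigma}n^{p-\sigma^{1-p}}$ elements. This is trivial when $p=1$ or $\sigma=1$.
\end{itemize}
Let $\mathbf e^n$ be the input that equals one at time $-n$ and zero elsewhere. Put $\sigma:=\lfloor s/p\rfloor\geq s/(2p)$.

\medskip
\noindent{\bf (i)} Let $W_n$ be the readout for the delay $z_{t-n}$. The matrix $(W_nX(\mathbf e^{n'}))_{0\leq n,n'\leq l}$ has rank at most $k$, and its entries differ from those of the identity by at most $\varepsilon$. Alon's theorem applies with $\tau=\varepsilon$.

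\medskip
\noindent{\bf (ii)} Let
\[
n:=\min\{\lfloor(l+1)/p\rfloor,\ \lfloor\sigma(2\varepsilon^2)^{-1/p}\rfloor\}\geq\sigma,
\]
and choose disjoint blocks $B_1,\ldots,B_p\subset\{0,\ldots,l\}$ of $n$ lags each. Independently in each block, select $\sigma$ lags uniformly at random and give them independent uniform signs. Set all other entries to zero. This random input belongs to $K(s)$.

The $n^p$ monomials with one factor from each block are orthogonal for its law, with squared norm $(\sigma/n)^p\geq2\varepsilon^2$. Each lies within $\varepsilon$ of the span of the components of $X$. After normalization, each therefore has a projection of squared norm at least $1/2$ on that span. By Bessel's inequality, these squared norms add up to at most $k$. Thus $k\geq n^p/2$, and the claim follows from $\lfloor x\rfloor\geq x/2$ for $x\geq1$.

\medskip
\noindent{\bf (iii)} Now take disjoint blocks of size $n:=\lfloor(l+1)/p\rfloor$, and let $\mathcal B:=B_1\times\cdots\times B_p$. For $\alpha\in\mathcal B$, let $W_\alpha$ be the readout for the monomial $\z^\alpha:=z_{-\alpha_1}\cdots z_{-\alpha_p}$. For $\beta\in\mathcal B$, let $F_{\alpha\beta}$ be the coefficient of $\z^\beta$ in the polynomial $W_\alpha X$. The matrix $F$ has rank at most $k$. Write $E:=F-\mathbb I$.

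Take nonempty sets $Q_i\subset B_i$ with $|Q_i|\leq\sigma$, and signs $\epsilon_1,\ldots,\epsilon_p$. Evaluate $W_\alpha X(\z)-\z^\alpha$ at the input $\sum_i\epsilon_i\sum_{n'\in Q_i}\mathbf e^{n'}\in K(s)$, multiply by $\epsilon_1\cdots\epsilon_p$, and average over the signs. Only monomials of odd degree in every block survive. As the total degree is at most $p$, these are the $\z^\beta$. Hence
\[
\Big|\sum_{\beta\in Q_1\times\cdots\times Q_p}E_{\alpha\beta}\Big|\leq\varepsilon .
\]
In particular, $F_{\alpha\alpha}\geq1/2$. With $\tau:=\varepsilon\sigma^{-p}$, neither $\{\beta\mid E_{\alpha\beta}>\tau\}$ nor $\{\beta\mid E_{\alpha\beta}<-\tau\}$ contains a box with all sides of size $\sigma$.

Join $\alpha\neq\beta$ by an edge when $|E_{\alpha\beta}|>\tau$ or $|E_{\beta\alpha}|>\tau$. By Erd\H{o}s's theorem, this graph on $n^p$ vertices has average degree at most $4C_{p,\sigma}n^{p-\sigma^{1-p}}$. By Tur\'an's theorem, a graph on $v$ vertices with average degree $d$ has an independent set of size at least $v/(d+1)$. For large $l$ we thus find an independent set of size at least $n^{\sigma^{1-p}/2}\geq\tau^{-2}$. Alon's theorem, applied to the corresponding principal submatrix of $F$, gives
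\[
k\geq c\,\frac{\sigma^{2p}}{\varepsilon^2}\cdot\frac{\sigma^{1-p}\log n}{\log(\sigma^p/\varepsilon)}\geq c_p\frac{s^{p+1}\log l}{\varepsilon^2\log(s/\varepsilon)}.
\]

\medskip
\noindent{\bf (iv)} By \eqref{sas} and the ESP, there is $\mathbf u\in\R^k$ with $X(\mathbf e^n)-X(\mathbf 0)=A_0^n\mathbf u$ for all $n\geq0$. Let $W$ be the readout for $z_{t-l}$ and put $y_n:=WA_0^n\mathbf u$. Then $y_l\geq3/4$, and $|y_n|\leq1/4$ for $n<l$.

Suppose that $l\geq6k$. Let $\lambda_1,\ldots,\lambda_k$ be the eigenvalues of $A_0$, counted with multiplicity. By Newton's interpolation formula, the remainder of $\zeta^l$ modulo the characteristic polynomial is
\[
R(\zeta)=\sum_{i=0}^{k-1}h_{l-i}(\lambda_1,\ldots,\lambda_{i+1})\prod_{a=1}^i(\zeta-\lambda_a).
\]
Here $h_{l-i}$ is the complete homogeneous symmetric polynomial of degree $l-i$, which has $\binom li$ terms. The moduli of the coefficients of $R$ therefore add up to at most
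\[
\sum_{i<k}\binom li2^{i-l}\Big(\frac32\Big)^i\leq2^{-l}9^k\sum_{i=0}^l\binom li3^{-i}=9^k\Big(\frac23\Big)^l<1 .
\]
Since $A_0^l=R(A_0)$, we get $|y_l|\leq\max_{n<k}|y_n|\leq1/4$, a contradiction. $\blacksquare$

\end{document}
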